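\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Exp}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\loss}{\mathtt{loss}}
\newcommand{\close}{\mathtt{close}}
\newcommand{\beat}{\mathtt{beat}}
\newcommand{\best}{\mathtt{best}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\Ex}{\mathbb{E}}

\title{Approximate Counting of Losing Strategies in Mean Payoff Games\\
and in Positionally Determined Games with a Comparison Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many positional strategies fail in a deterministic turn-based game on a finite graph. Player~0 draws a positional strategy at random, independently at each vertex, and Player~1 answers optimally. We show that the probability that Player~0 loses has a fully polynomial randomized approximation scheme (FPRAS) for \emph{every} objective that is positional for both players, given oracles for testing an ultimately periodic play and for comparing two finite histories. The objective need not be numerical, prefix-independent or $\omega$-regular. For mean payoff, energy, parity and discounted games, with numbers written in binary, no oracle is needed. In particular, one can approximately count and sample the non-optimal positional strategies of any Mean Payoff Game, and the strategies whose energy-levels exceed a prescribed bound somewhere. Two-terminal network reliability and counting knapsack solutions are special cases. In contrast, unless $\mathrm{NP}=\mathrm{RP}$, the number of optimal positional strategies has no FPRAS, even in one-player games with weights in $\{-1,0\}$.
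\end{abstract}

\noindent\emph{Keywords:} Mean Payoff Games, Positional Determinacy, Approximate Counting, Network Reliability.

\section{Introduction}

In a \emph{Mean Payoff Game} (MPG), two players push a token forever along the arcs of a finite directed graph with integer weights. The owner of the current vertex selects the next arc. Player~0 wants the long-run average weight to be large, and Player~1 wants it to be small. Both have optimal strategies that are \emph{positional}, meaning that they select one fixed arc at each vertex~\cite{EM}. Parity, energy and discounted games share this property, and Gimbert and Zielonka characterized all payoffs that have it~\cite{GZ}.

One optimal strategy can be found in pseudo-polynomial time~\cite{ZP,Brim} and, since 2026, in polynomial time (see~\cite{Comin26}). Less is known about the set of all of them. Comin~\cite{Comin15} partitioned this set according to the vector $\pi_\sigma$ of initial credits that a strategy $\sigma$ needs in a reweighted energy game, and gave a procedure for listing the parts. Maat~\cite{Maat}, and Chepoi and Maat~\cite{CM}, showed that winning strategies form lopsided (ample) sets.

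These results do not tell how large such sets and their complements are. The question arises, for instance, when a controller is stored as a table whose entries may be corrupted independently and permanently. The probability that the environment can defeat the corrupted controller is a weighted count of losing strategies. It can be exponentially small, so one wants a small \emph{relative} error, which plain simulation does not give.

Two special cases have a long history. If the arena is a ring with two parallel arcs at each position, the losing strategies are the solutions of a knapsack constraint; these can be counted approximately~\cite{MS,GKM}. If each vertex of Player~0 opens or blocks one link of a network, and Player~1 tries to reach a target, we obtain two-terminal network reliability. This is one of Valiant's original \#P-complete problems~\cite{Valiant}. An FPRAS for it was found only in 2026, by Feng, Fu and Guo~\cite{FFG}; Chen and Liu~\cite{CL} gave another, through common bases of matroids. For the related games in which the ownership of the vertices is random, Bahmani \emph{et al.}~\cite{Bahmani} obtain additive approximations.

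\paragraph*{Contribution}
We derive approximate counting from positional determinacy itself.
\begin{itemize}
\item[1.] \emph{An FPRAS for the Losing Strategies of Every Positional Objective, Given Two Tests.}
\end{itemize}
Consider any objective for which both players have uniform positional winning strategies on finite arenas. Suppose we can test whether an ultimately periodic play is winning, and whether one finite history is at least as good as another. Theorem~\ref{thm:main} gives an FPRAS for the probability that a random positional strategy loses, under any explicitly given product distribution, together with an approximate sampler. One algorithm serves all objectives, and its polynomial bound does not depend on the objective. It yields oracle-free schemes for mean payoff, parity and discounted games, and for each fixed positional $\omega$-regular objective. It also measures the complement of the set of optimal strategies of an MPG, and the complement of each set $\{\sigma\mid\pi_\sigma\le f\}$ (Corollary~\ref{cor:games}).

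The overall plan is modelled on~\cite{FFG}, whose first version is in the spirit of~\cite{JSV}. Intermediate events are weighted by the reciprocals of their probabilities, these are estimated in decreasing order, and congestion is bounded by exchanging the explored parts of two samples. Grids of quantiles come from knapsack counting~\cite{GKM}. Two obstacles are absent from the reliability problem.

First, the arcs leaving a vertex exclude each other, so Harris' inequality does not apply. We restore it by passing to a monotone random \emph{two-player} game with the same winning probability. This step is related to lopsidedness~\cite{Maat,CM} and to the live-edge description of threshold cascades~\cite{KKT}.

Second, an exploration may run ahead along the very play that it is supposed to uncover gradually, and no Dijkstra order is available to prevent this. We design explorations that can run ahead only by exposing another losing lasso, whose likelihood pays for the damage.

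\begin{itemize}
\item[2.] \emph{Hardness of Counting Optimal Strategies.}
\end{itemize}
Unless $\mathrm{NP}=\mathrm{RP}$, the number of optimal positional strategies has no FPRAS, even for one-player MPGs with weights in $\{-1,0\}$ (Theorem~\ref{thm:hard}). Under the same assumption, positionality for only one of the players does not suffice in Theorem~\ref{thm:main} (Remark~\ref{rem:half}).

\paragraph*{Organization}
Section~\ref{sec:prelim} fixes the notation and defines the two tests. Section~\ref{sec:product} derives product inequalities from positional determinacy. Section~\ref{sec:reweight} reweights the strategy space and proves that the reweighted space is well connected. Section~\ref{sec:algo} gives the algorithm, its applications and the hardness results.

\section{Notation and Preliminaries}\label{sec:prelim}

An \emph{arena} $\Gamma$ is a finite directed graph $(V,E)$ without sinks, with a partition $V=V_0\sqcup V_1$ and a colour from a set $C$ on each arc. Loops and parallel arcs are allowed, and $C$ may be infinite. Let $n=|V|$. We use the same symbol for a walk and for its sequence of colours, and $\Lambda$ denotes the empty walk or word. A walk is \emph{short} if it has between $1$ and $n$ arcs. A \emph{play} is an infinite walk. A \emph{lasso} is a play written as $x\zeta^\omega$, with $\zeta$ a nonempty closed walk, and its \emph{length} is $|x\zeta|$. A finite walk is \emph{simple} if its arcs leave pairwise distinct vertices, and the lasso is simple if $x\zeta$ is.

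Let $\Sigma$ be the set of positional strategies of Player~0. For $\sigma\in\Sigma$, the graph $G_\sigma$ keeps the arc $\sigma(v)$ at each $v\in V_0$ and all arcs leaving $V_1$. An \emph{objective} is a set $L\subseteq C^\omega$. Throughout, \emph{$L$ is the set of plays won by Player~1}. For $x\in C^*$ and $u\in V$, let
\[
\loss(x,u)=\{\sigma\in\Sigma\mid G_\sigma\text{ has a play $y$ from $u$ with } xy\in L\}.
\]

\subsection{Positional Objectives}

\begin{Def}
$L$ is \emph{positional} if in every arena there are positional strategies $\sigma_0,\sigma_1$ of the two players such that, from each vertex, one of the two is winning.
\end{Def}

Unless stated otherwise, $L$ is positional. Our auxiliary games are played on \emph{extended arenas}. Their arcs carry finite words, possibly empty (\emph{silent} arcs), and no cycle is entirely silent. The argument of~\cite{GZ} carries over to these; we include it for completeness.

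\begin{Prop}\label{prop:ext}
Let $s$ be a vertex of an extended arena.
\begin{enumerate}
\item[(a)] If some play from $s$ is in $L$, then so is some simple lasso from $s$. The same holds for $C^\omega\setminus L$.
\item[(b)] One of the players has a positional strategy that wins from $s$.
\end{enumerate}
\end{Prop}
\begin{proof}
(a) Give all vertices to the relevant player. Shortcutting the silent arcs and subdividing the others produces an ordinary arena with the same colour sequences, so a suitable lasso exists. Suppose it leaves a vertex $z$ by two different arcs. Its visits to $z$ cut it into an initial part $x$, closed walks (finitely many distinct ones), and possibly a final part $y$. Draw these as an ordinary arena in which they meet only at $z$. By positionality, either $xy$ or $x\zeta^\omega$, for one of the closed walks $\zeta$, is suitable too. It uses fewer distinct arcs, and we repeat.

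(b) There are no finite $x_1,x_2$ and ultimately periodic $y_1,y_2$ with
\begin{equation}\label{eq:xor}
x_1y_1,\ x_2y_2\in L,\qquad x_1y_2,\ x_2y_1\notin L.
\end{equation}
Otherwise, let two paths coloured $x_1,x_2$ lead to a vertex where Player~1 chooses $y_1$ or $y_2$. He wins from both starting points, but not with a single positional strategy.

We use induction on the number of arcs. By symmetry, it suffices to show that Player~1 has some winning strategy when Player~0 has no positional one. This is clear if she has no choices. Otherwise, split the arcs leaving one of her vertices $z$ into two nonempty parts, obtaining subarenas $\Gamma_1,\Gamma_2$. By induction, Player~1 wins them with positional strategies $\tau_1,\tau_2$. Let him follow $\tau_1$ until $z$ is reached, and afterwards follow $\tau_h$ whenever the last arc chosen at $z$ belongs to part $h$. The resulting plays are those of a finite graph, made of three restricted copies of the arena glued at $z$.

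If he does not win this way, (a) gives a simple lasso of that graph outside $L$. It must have the form $x_1y_2$, where $x_1$ follows $\tau_1$ up to $z$, and $y_2$ follows $\tau_2$ in $\Gamma_2$. If starting with $\tau_2$ also fails, we likewise get $x_2y_1\notin L$. Since $\tau_1$ and $\tau_2$ are winning, this gives \eqref{eq:xor}, a contradiction.
\end{proof}

\subsection{Comparing Histories}

Fix $x\in C^*$. A \emph{continuation} is either a \emph{tail}, that is, an ultimately periodic infinite word $y$, or a \emph{closing word} $\beta\in C^*$. It \emph{completes} a nonempty word $\alpha$ if $x\alpha y\in L$, respectively $x(\alpha\beta)^\omega\in L$. Write $\alpha\preceq_x\alpha'$ if every continuation that completes $\alpha$ also completes $\alpha'$. We add a symbol $\bot$ strictly below all words.

\begin{Lem}\label{lem:order}
The relation $\preceq_x$ is a total preorder, and $\alpha\preceq_x\alpha'$ implies $\alpha\delta\preceq_x\alpha'\delta$. If $\delta$ and $\alpha\beta$ are nonempty and $\alpha\delta\beta\succ_x\alpha\beta$, then $x\alpha\delta^\omega\in L$.
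\end{Lem}
\begin{proof}
Suppose $c$ completes $\alpha$ but not $\alpha'$, and $c'$ does the opposite. After $x$, let Player~0 choose $\alpha$ or $\alpha'$, and then let Player~1 choose $c$ or $c'$; a closing word leads back to her choice. Every positional strategy of either player can be beaten, contradicting Proposition~\ref{prop:ext}. The second claim holds because $\delta$ can be absorbed into the continuation.

For the last claim, let $c$ complete $\alpha\delta\beta$ but not $\alpha\beta$. Draw the lasso determined by $x,\alpha,\beta,c$, and attach a loop $\delta$ between $\alpha$ and $\beta$. This graph has a play in $L$, hence a simple lasso in $L$, which can only be $x\alpha\delta^\omega$.
\end{proof}

The algorithm accesses $L$ only through \emph{two tests}: whether $x\zeta^\omega\in L$, and whether $\alpha\preceq_x\alpha'$.

\begin{Exp}\label{ex:tests}
Let the colours be rational weights. If $L$ says that the mean payoff is negative, then $x\zeta^\omega\in L$ iff $w(\zeta)<0$, and $\alpha\preceq_x\alpha'$ iff $w(\alpha)\ge w(\alpha')$, where $w$ is the total weight.

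If $L$ says that $\sum_{k\ge0}\lambda^kw_k<\nu$, put $B(\Lambda)=\nu$ and $B(xw)=(B(x)-w)/\lambda$ for a colour $w$. Then $xy\in L$ iff the discounted sum of $y$ is below $B(x)$, and $x\zeta^\omega\in L$ iff $B(x\zeta)>B(x)$. Hence $\alpha\preceq_x\alpha'$ iff $B(x\alpha)\le B(x\alpha')$. Both objectives are positional~\cite{EM,ZP}.

For a fixed $\omega$-regular $L$, both tests depend only on the images of the words in a finite monoid recognizing $L$, so they take linear time.
\end{Exp}

Let $\best_\sigma(x;u,v)$ be a $\preceq_x$-maximal short walk of $G_\sigma$ from $u$ to $v$, or $\bot$ if there is none. For a walk $\alpha$ of $\Gamma$ from $u$ to $z$, and $a$ a nonempty word or $\bot$, define
\begin{align*}
\close(x,\alpha)&=\{\sigma\mid x(\alpha\beta)^\omega\in L\text{ for some $\beta$ from $z$ to $u$}\}\qquad(\alpha\ne\Lambda),\\
\beat(x,\alpha,v,a)&=\{\sigma\mid \alpha\beta\ne\Lambda\text{ and }\alpha\beta\succ_x a\text{ for some $\beta$ from $z$ to $v$}\},
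\end{align*}
where $\beta$ ranges over the short or empty walks of $G_\sigma$.

By Lemma~\ref{lem:order}, best extensions of $\alpha$ by $k$ arcs are obtained from best extensions by $k-1$ arcs, as in the Bellman--Ford algorithm. So $\best_\sigma$, and membership in these two sets, are computed with polynomially many tests. The same goes for $\loss(x,u)$: for each $z$, take a best walk $\alpha$ from $u$ to $z$ (trying also $\alpha=\Lambda$ if $z=u$), and test the lasso formed with $\best_\sigma(x\alpha;z,z)$.

The same recursion shows that any nonempty walk of $G_\sigma$ can be replaced by one that is at least as good, has the same ends and length, and is \emph{prefix-optimal}. This means that each nonempty prefix is maximal among the walks of $G_\sigma$ with its ends and length.

\subsection{Random Strategies}

The input consists of $\Gamma$, a vertex $s$, and a rational probability distribution on the arcs leaving each $v\in V_0$. Arcs of probability zero are deleted. Let $P$ be the product distribution on $\Sigma$, and let $\Ex$ denote expectation under $P$. Let $N\ge2$ be the input length, so that $n,|E|\le N$ and $P(\sigma)\ge2^{-N}$ for all $\sigma$. We want to approximate
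\[
p=P[\loss(\Lambda,s)].
\]
An \emph{FPRAS} returns a number in $[(1-\varepsilon)p,(1+\varepsilon)p]$ with probability at least $3/4$, in time polynomial in $N$ and $1/\varepsilon$. For a set $D$ of walks, $P[D]$ is the probability that $G_\sigma$ contains a member of $D$.

We use two classical inequalities. \emph{Harris' inequality}~\cite{Harris} says that decreasing events $A,B$ of independent real random variables satisfy $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$. \emph{Reimer's inequality}~\cite{Reimer}, applied repeatedly, concerns arbitrary events $A_1,\dots,A_k$ in a finite product space. It bounds by $\prod_i\Pr[A_i]$ the probability that there are pairwise disjoint sets of coordinates $I_1,\dots,I_k$ such that the values on $I_i$ force $A_i$.

\section{Product Inequalities from Positional Determinacy}\label{sec:product}

Consider an extended arena with a starting vertex, in which some vertices are \emph{random}, each with a distribution on its outgoing arcs, and the others belong to the players. We derive two random games from it.
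\begin{itemize}
\item In the \emph{frozen game}, each random vertex keeps one arc, drawn independently.
\item In the \emph{proposal game}, each random vertex $v$ draws an independent uniform $U_v\in(0,1]$. On each visit to $v$, Player~1 silently proposes a set of outgoing arcs of total probability at least $U_v$, and Player~0 takes one of them.
\end{itemize}
All draws are made and revealed before play begins. The event that Player~1 wins the proposal game is decreasing in $U=(U_v)$.

\begin{Lem}\label{lem:proposal}
Player~1 wins the frozen game and the proposal game with the same probability.
\end{Lem}
\begin{proof}
Convert one random vertex $v$ at a time, conditioning on the draws at all the others. Let $B$ be the set of arcs $e$ such that Player~1 wins when $v$ is frozen to $e$, and let $q$ be its total probability. If $U_v\le q$, let him always propose $B$. Every positional strategy of Player~0 then selects a fixed $e\in B$ and can be beaten, so he wins by Proposition~\ref{prop:ext}. Conversely, if he wins, he does so with a fixed proposal. He still wins when Player~0 is confined to any one of its arcs, so the proposal is contained in $B$ and $U_v\le q$. Both probabilities equal $q$.
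\end{proof}

To \emph{add an exit at $v$} means to redirect all arcs entering $v$ to a new vertex of Player~1, which has a silent arc to $v$ and one further arc, the exit.

\begin{Lem}\label{lem:box}
In an extended arena with a product distribution $P$, let $D_1$ be a finite set of nonempty walks from $u$ to $z$. Let $D_2$ be either
\begin{itemize}
\item a finite set of lassos from $z$, with $x\delta_1\delta_2\in L$ for all $(\delta_1,\delta_2)\in D_1\times D_2$; or
\item a finite set of nonempty walks from $z$ to $u$, with $x(\delta_1\delta_2)^\omega\in L$ for all such pairs.
\end{itemize}
Then $P[D_1]\,P[D_2]\le P[\loss(x,u)]$.
\end{Lem}
\begin{proof}
Assume both factors are positive. Let $\Gamma_U$ be the proposal game in which all of $V_0$ is random. We use games $[K_1,K_2]$ with two components. The play emits $x$ and enters $K_1$ at $u$. On leaving $K_1$ it enters $K_2$ at $z$. In the second case of the lemma, on leaving $K_2$ it enters $K_1$ at $u$ again. A component may be the \emph{menu} $D_i$, in which Player~0 selects a member of $D_i$ to be followed. It may also be a copy of $G_\sigma$ or $\Gamma_U$, with a silent exit at $z$ for $K_1$, and in the second case a silent exit at $u$ for $K_2$. No cycle is silent, since every cycle projects to a nonempty closed walk of the given arena.

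If $G_\sigma$ contains a member of $D_1$, then Player~1 beats every positional strategy in $[G_\sigma,D_2]$, so he wins it. By Lemma~\ref{lem:proposal}, the decreasing event
\[
\mathcal E_1=\{U\mid\text{Player~1 wins }[\Gamma_U,D_2]\}
\]
has probability at least $P[D_1]$.

Let $K$ be the component in which, on each entry, Player~0 selects one of the finitely many games $\Gamma_U$ with $U\in\mathcal E_1$. A positional strategy always selects the same one, so Player~1 wins $[K,D_2]$. He therefore wins $[K,G_\sigma]$ whenever $G_\sigma$ contains a member of $D_2$. By Lemma~\ref{lem:proposal}, the decreasing event
\[
\mathcal E_2=\{U\mid\text{Player~1 wins }[K,\Gamma_U]\}
\]
has probability at least $P[D_2]$.

For $U\in\mathcal E_1\cap\mathcal E_2$ he wins $[\Gamma_U,\Gamma_U]$. Keeping the current copy in his memory, he then wins $\Gamma_U$ from $u$ after the history $x$. Harris' inequality and Lemma~\ref{lem:proposal} give $P[D_1]P[D_2]\le\Pr[\mathcal E_1\cap\mathcal E_2]\le P[\loss(x,u)]$.
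\end{proof}

\begin{Prop}\label{prop:product}
Let $\alpha$ be a short walk of $\Gamma$ from $u$ to $z$. Put $q=P[\best_\sigma(x;u,z)\succeq_x\alpha]$ and $f=P[\loss(x,u)]$. Then
\begin{align}
q\,P[\loss(x\alpha,z)]&\le f,\label{eq:p1}\\
q\,P[\close(x,\alpha)]&\le f,\label{eq:p2}\\
q\,P[\beat(x,\alpha,v,a)]&\le f+P[\best_\sigma(x;u,v)\succ_x a].\label{eq:p3}
\end{align}
\end{Prop}
\begin{proof}
Let $D_1$ consist of the short walks from $u$ to $z$ that are $\succeq_x\alpha$, so $P[D_1]=q$. For \eqref{eq:p1}, apply Lemma~\ref{lem:box} to the simple lassos $y$ from $z$ with $x\alpha y\in L$. Inequalities \eqref{eq:p2} and \eqref{eq:p3} are immediate when $\beta=\Lambda$ satisfies the condition defining the event, so assume it does not. Then \eqref{eq:p2} is the second case of Lemma~\ref{lem:box}.

For \eqref{eq:p3}, first let $a\ne\bot$. Consider the nonempty walks from $u$ to $v$ with at most $2n$ arcs that are $\succ_xa$. We may assume there is one. Choose a continuation $c$ that completes the least of them but not $a$; it completes them all. Add an exit at $v$ carrying $c$, which leads back to $u$ if $c$ is a closing word. In this arena, let $D_2$ consist of the short walks $\beta$ from $z$ to $v$ with $\alpha\beta\succ_xa$, each followed by $c$. By Lemma~\ref{lem:box}, the left side of \eqref{eq:p3} is at most the probability of $\loss(x,u)$ in the new arena.

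Such a loss is witnessed by a simple lasso from $u$. If the lasso avoids the exit, then $\sigma\in\loss(x,u)$ in $\Gamma$. Otherwise its part before the exit is a short walk of $G_\sigma$ completed by $c$, hence $\succ_xa$. This proves \eqref{eq:p3}.

If $a=\bot$, let the exit lead to a loop of a new colour, and argue in the same way with the positional objective ``the new colour occurs''.
\end{proof}

\section{A Quantile Reweighting of $\Sigma$}\label{sec:reweight}

Throughout this section, $J$ is an integer with $0\le J\le N$ and $p\le2^{-J}$. A \emph{$j$-quantile} for $(x;u,v)$ is a short walk $a$ from $u$ to $v$, or $a=\bot$, such that
\[
P[\best_\sigma(x;u,v)\succeq_xa]\ge2^{-j}
\qquad\text{and}\qquad
P[\best_\sigma(x;u,v)\succ_xa]\le2^{1-j}.
\]

\begin{Def}
A \emph{table of depth $J$} lists some triples $b=(x,u,i)$, called \emph{bases}. For each base, each $v\in V$ and each $0\le j\le J-i$, it contains a $j$-quantile $a_{b,v,j}$ for $(x;u,v)$, with $a_{b,v,0}=\bot$. The bases are the \emph{root} $o=(\Lambda,s,0)$ and all triples $(a_{o,u,i},u,i)$ with $a_{o,u,i}\ne\bot$.
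\end{Def}

Fix such a table. By \eqref{eq:p1}, every base satisfies
\begin{equation}\label{eq:base}
P[\loss(x,u)]\le2^ip\le2^{i-J}.
\end{equation}

\begin{Def}\label{def:H}
For each base $b=(x,u,i)$, consider the following weighted events.
\begin{itemize}
\item With weight $2^{J-i}$: the event $\loss(x,u)$ and, for each $v$, the event
\[
T_{b,v}=\{\sigma\mid\best_\sigma(x;u,v)\succ_xa_{b,v,J-i}\}.
\]
\item With weight $2^{J-i-j}$, for each entry $\alpha=a_{b,z,j}\ne\bot$: the event $\close(x,\alpha)$ and, for each $v$, the event $\beat(x,\alpha,v,a_{b,v,J-i})$.
\end{itemize}
Let $H(\sigma)$ be $1$ plus the total weight of the events containing $\sigma$, and let $\mu(\sigma)=P(\sigma)H(\sigma)$.
\end{Def}

There are $O(N^5)$ events, so $H$ can be evaluated with polynomially many tests. By Proposition~\ref{prop:product} and \eqref{eq:base}, the weight of each event times its probability is at most $3$. Thus
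\begin{equation}\label{eq:mass}
\mu(\Sigma)=O(N^5).
\end{equation}

The remaining constructions of this section serve only the analysis. We first measure how rare a walk is. Consider the following families of sets of short walks of $\Gamma$. In each family, $\alpha$ ranges over the short walks from $u$ to $z$.
\begin{itemize}
\item For each base $b=(x,u,i)$ and each $z$: the sets $\{\delta\text{ from $u$ to $z$}\mid\delta\succeq_x\alpha\}$.
\item For each such $b,z$ and each entry $a_{b,v,j}$: the sets $\{\delta\text{ from $z$ to $v$}\mid\alpha\delta\succ_xa_{b,v,j}\}$.
\end{itemize}
By Lemma~\ref{lem:order}, each family is a chain under inclusion. Let $Q=O(N^5)$ be the number of families.

\begin{Def}
For a short walk $\delta$, let $r(\delta)$ be the minimum of $1$ and of $P[D]$ over all the above sets $D$ containing $\delta$. Put $r(\Lambda)=1$. Let $M(\sigma)$ be the maximum of $\prod_k1/r(\delta_k)$ over all lists of at most four short walks of $G_\sigma$, no two of which leave a common vertex.
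\end{Def}

Note that $M\ge1$, and that $r(\delta)\ge2^{-N}$ whenever $\delta$ lies in some $G_\sigma$.

\begin{Lem}\label{lem:rare}
We have $\Ex M\le N^{O(1)}$. Moreover, for each base $(x,u,i)$ other than the root, there is a short walk $x'\succeq_\Lambda x$ from $s$ to $u$ with $r(x')\ge2^{-i}/(2Q)$.
\end{Lem}
\begin{proof}
Taking the largest set with $P[D]\le t$ in each chain gives
\begin{equation}\label{eq:rare}
P[\,G_\sigma\text{ has a short walk $\delta$ with }r(\delta)\le t\,]\le Qt.
\end{equation}
With $t=2^{-i}/(2Q)$ this yields $x'$, because $x$ is an $i$-quantile.

For a list of $k\le4$ walks as in the definition of $M$, choose integers $t_h\in[0,N]$ with $2^{-t_h-1}<r(\delta_h)\le2^{-t_h}$. The presence of a walk is forced by the coordinates at the vertices that it leaves. By Reimer's inequality and \eqref{eq:rare}, a list with given $t_1,\dots,t_k$ exists with probability at most $\prod_hQ2^{-t_h}$, and its value is at most $\prod_h2^{t_h+1}$. Summing gives $\Ex M\le5(2Q(N+1))^4$.
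\end{proof}

The next lemma rounds histories up to entries of the table. All walks $\delta_k$ and $\beta$ in it are short or empty.

\begin{Lem}\label{lem:round}\leavevmode
\begin{enumerate}
\item[(a)] Let $b=(x,u,i)$ be a base, let $\delta_1\delta_2\ne\Lambda$ be a walk of $\Gamma$ from $u$ to $v$, and put $\theta=r(\delta_1)r(\delta_2)$. Either $\theta\le3\cdot2^{i-J}$, or some $j\le J-i$ satisfies $\delta_1\delta_2\preceq_xa_{b,v,j}$ and $\theta\le6\cdot2^{-j}$.
\item[(b)] Let $\delta_1\delta_2(\delta_3\delta_4\beta)^\omega\in L$ be a lasso of $\Gamma$ from $s$, with $\delta_3\delta_4\ne\Lambda$. If $\beta$ lies in $G_\sigma$, then
\[
H(\sigma)\ge\tfrac1{36}\,2^J\,r(\delta_1)r(\delta_2)r(\delta_3)r(\delta_4).
\]
\end{enumerate}
\end{Lem}
\begin{proof}
(a) Let $j\le J-i$ be the largest index with $\delta_1\delta_2\succ_xa_{b,v,j}$; the index $0$ qualifies. If one piece is empty, the first kind of family gives $\theta\le2^{1-j}$. Otherwise $r(\delta_1)$ and $r(\delta_2)$ are at most the two factors on the left of \eqref{eq:p3}, with $\alpha=\delta_1$ and $a=a_{b,v,j}$. By \eqref{eq:base}, in both cases $\theta\le2^{i-J}+2^{1-j}\le3\cdot2^{-j}$. If $j=J-i$, the first alternative holds. If not, the second holds with $j+1$.

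(b) Put $\theta=r(\delta_1)r(\delta_2)$ and $\theta'=r(\delta_3)r(\delta_4)$. If $\delta_1\delta_2=\Lambda$, let $b=(x,u,i)$ be the root. Otherwise apply (a) at the root. Its first alternative settles the claim, since $H\ge1$. Its second gives a base $b=(x,u,i)$ with $x\succeq_\Lambda\delta_1\delta_2$. So we may assume that $\theta\le6\cdot2^{-i}$ and $x(\delta_3\delta_4\beta)^\omega\in L$.

Now apply (a) to $b$ and $\delta_3\delta_4$. In the first alternative, $2^J\theta\theta'\le18$ and we are done. In the second, there is an entry $\alpha=a_{b,z,j}\succeq_x\delta_3\delta_4$ with $\theta'\le6\cdot2^{-j}$. Then $\sigma\in\close(x,\alpha)$, so $H(\sigma)\ge2^{J-i-j}\ge2^J\theta\theta'/36$.
\end{proof}

A \emph{target} is a set $T\subseteq\Sigma$ with a weight $\kappa$, of one of two kinds:
\begin{itemize}
\item[(I)] $T=\loss(\Lambda,s)$ and $\kappa=2^J$. Here we let $b=(x,u,i)$ denote the root.
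\item[(II)] $T=T_{b,v}\setminus\loss(x,u)$ and $\kappa=2^{J-i}$, for a base $b=(x,u,i)$ and a vertex $v$.
\end{itemize}
In both cases $\kappa P[T]\le2$, and $H\ge\kappa$ on $T$.

A \emph{probe} is a deterministic procedure, not necessarily efficient, that adaptively \emph{inspects} vertices one at a time. Inspecting a vertex reveals the arcs of $G_\sigma$ that leave it. If a probe inspects the set $S$ on input $X$, then it runs identically on every strategy that agrees with $X$ on $S$. The following is the main step of the proof.

\begin{Prop}\label{prop:probes}
For each target $(T,\kappa)$ there is a set $\mathcal P$ of $N^{O(1)}$ probes with the following property. Each $X\in T$ has a sequence of $O(n^2)$ vertex sets, starting with $\emptyset$ and ending with $V$, in which consecutive sets differ in at most one vertex. Every set $S$ of the sequence is the set inspected on $X$ by a probe in $\mathcal P$, and
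\begin{equation}\label{eq:key}
\kappa\le144\,Q\,H(Z)\,M(W)
\end{equation}
whenever $W$ agrees with $X$ on $S$ and $Z$ agrees with $X$ outside $S$.
\end{Prop}
\begin{proof}
\emph{The witness.} We choose a walk $\gamma$ of $G_X$ with vertices $v_0=u,v_1,\dots,v_m$, and an index $\ell$. Write $\gamma[h,k]$ for its part from position $h$ to position $k$.

For kind (I), let $\gamma[0,\ell]\,\gamma[\ell,m]^\omega$ be a shortest lasso from $s$ that is in $L$. Make $\gamma[0,\ell]$ prefix-optimal for $\preceq_\Lambda$, and then make $\gamma[\ell,m]$ prefix-optimal for $\preceq_{\gamma[0,\ell]}$. This lasso is simple. Otherwise, Proposition~\ref{prop:ext}(a) applied to the graph formed by its arcs would give a shorter one.

For kind (II), let $\gamma$ be a shortest nonempty walk from $u$ to $v$ with $\gamma\succ_xa_{b,v,J-i}$. Make it prefix-optimal for $\preceq_x$, and put $\ell=m$. It is simple: since $X\notin\loss(x,u)$, Lemma~\ref{lem:order} shows that deleting a closed proper subwalk cannot make it worse.

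The \emph{origin} of an index $k\in[1,m]$ is $h=0$ if $k\le\ell$, and $h=\ell$ otherwise. Its \emph{context} is the word $x\gamma[0,h]$. In the preorder given by this context, we have:
\begin{itemize}
\item[(W1)] $\gamma[h,k]$ is maximal among the walks of $G_X$ from $v_h$ to $v_k$ with $k-h$ arcs.
\item[(W2)] If $k\le l\le m$, and $\alpha\ne\Lambda$ is a walk of $G_X$ from $v_h$ to $v_l$ with fewer than $k-h$ arcs, then $\alpha\prec\gamma[h,l]$.
\end{itemize}
Property (W1) is prefix-optimality. If (W2) failed, replacing $\gamma[h,l]$ by $\alpha$ would give a shorter witness. In the case $k\le\ell<l$, that witness is $\alpha(\gamma[l,m]\gamma[\ell,l])^\omega$, of length $|\alpha|+m-\ell<m$.

\smallskip
\emph{The probes.} An \emph{elementary probe} has as parameters a word $y$, vertices $u',v'$, an integer $d\le n$, and a power of two $\theta\in[2^{-2N},1]$. Given a \emph{threshold} $a$, call a walk $\alpha$ from $u'$ \emph{admissible} if $|\alpha|<d$ and there is a short walk $\delta$ of $\Gamma$, from the end of $\alpha$ to $v'$, with
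\[
\alpha\delta\succeq_ya\qquad\text{and}\qquad r(\alpha)r(\delta)\ge\theta.
\]
This condition does not depend on the input strategy. The probe has one round for each short walk $a$ of $\Gamma$ from $u'$ to $v'$, in $\preceq_y$-non-increasing order. A round begins by generating the empty walk. For each generated admissible walk, the probe inspects its last vertex and generates its one-arc extensions in $G_\sigma$. The probe stops after the first round that generates a nonempty walk to $v'$ that is $\succeq_ya$, or when the rounds run out.

For an index $k$ with origin $h$, let $\theta_k$ be the largest power of two not exceeding
\[
\min_{h\le g<k}r(\gamma[h,g])\,r(\gamma[g,k]).
\]
Let $\mathcal B_k$ be the elementary probe with parameters $x\gamma[0,h]$, $v_h$, $v_k$, $k-h$, $\theta_k$, and run it on $X$. By (W1) and (W2), no round with $a\succ\gamma[h,k]$ succeeds. In the first round with $a$ equivalent to $\gamma[h,k]$, all proper prefixes of $\gamma[h,k]$ are admissible, so that round succeeds. Hence $\mathcal B_k$ inspects $v_h,\dots,v_{k-1}$.

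Suppose $\mathcal B_k$ also inspects some $v_l$ with $k\le l<m$. Then $v_l$ is the end of a generated walk $\alpha$ that is admissible for some $a\succeq\gamma[h,k]$; let $\delta$ be as in the definition. The walk $\alpha$ is nonempty because $v_l\ne v_h$. By (W2), $\alpha\delta\gamma[k,l]\succeq\gamma[h,l]\succ\alpha$. Lemma~\ref{lem:order} now gives
\begin{equation}\label{eq:hit}
x\,\gamma[0,h]\,\alpha\,(\delta\,\gamma[k,l])^\omega\in L,
\qquad r(\alpha)r(\delta)\ge\theta_k.
\end{equation}

Let $\mathcal A_0$ inspect nothing, and let $\mathcal A_k=\mathcal B_k$ for indices with origin $0$. For $k>\ell>0$, let $\mathcal A_k$ run $\mathcal B_\ell$ and then $\mathcal B_k$, with the last threshold of $\mathcal B_\ell$ in place of the context $\gamma[0,\ell]$. On input $X$ these two words are $\preceq_\Lambda$-equivalent, so they define the same preorder. Thus each $\mathcal A_k$ is described by the target and $O(1)$ parameters of polynomial range. Let $A_k\supseteq\{v_0,\dots,v_{k-1}\}$ be the set that it inspects on $X$.

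\smallskip
\emph{The sequence.} For $k=1,\dots,m$, we pass from $A_{k-1}$ to $A_k$ as follows. First grow the set to $A_{k-1}\cup A_k$, along the truncations of the probe ``run $\mathcal A_{k-1}$, inspect $v_{k-1}$, run $\mathcal A_k$''. Then shrink it to $A_k$, along the truncations of ``run $\mathcal A_k$, run $\mathcal A_{k-1}$''. Here a truncation stops after a prescribed number of distinct vertices. Finally, grow $A_m$ to $V$ by inspecting the remaining vertices in a fixed order. All these probes come from one set $\mathcal P$ of size $N^{O(1)}$.

\smallskip
\emph{The bound.} For $S=\emptyset$ we have $Z=X$ and $H(Z)\ge\kappa$. Every other set $S$ satisfies
\[
\{v_0,\dots,v_{k-1}\}\subseteq S\subseteq A_{k-1}\cup A_k
\]
for some $k\ge1$, or else contains $A_m$, in which case we put $k=m$. Let $l$ be the least index in $[k,m)$ with $v_l\in S$, or $l=m$ if there is none. Then $G_W$ contains $\gamma[0,k]$, and $G_Z$ contains $\beta=\gamma[k,l]$. Since $\gamma$ is simple, any division of $\gamma[0,k]$ into at most four pieces has $r$-values whose product is at least $1/M(W)$.

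\emph{Case 1: $l=m$ and $k\le\ell$.} Apply Lemma~\ref{lem:round}(a) to $b$ and $\gamma[0,k]$. In its first alternative, $\kappa\le3M(W)$. In its second, there is an entry $\alpha=a_{b,v_k,j}\succeq_x\gamma[0,k]$ with $2^j\le6M(W)$. Then $Z\in\loss(\alpha,v_k)$ for kind (I), and $Z\in\beat(x,\alpha,v,a_{b,v,J-i})$ for kind (II). Either way $H(Z)\ge\kappa2^{-j}$, which gives \eqref{eq:key}.

\emph{Case 2: $l=m$ and $k>\ell$.} The target is of kind (I). Lemma~\ref{lem:round}(b), applied to $\gamma[0,\ell](\gamma[\ell,k]\beta)^\omega$, gives $\kappa\le36H(Z)M(W)$.

\emph{Case 3: $l<m$.} Then $v_l$ is inspected by some $\mathcal B_{k'}$ with $k'\le k$. Let $h$ be the origin of $k'$. By \eqref{eq:hit},
\[
x\,\gamma[0,h]\,\alpha\,(\delta\,\gamma[k',k]\,\beta)^\omega\in L,
\qquad r(\alpha)r(\delta)\ge\theta_{k'}.
\]
The definition of $\theta_{k'}$ gives
\[
r(\gamma[0,h])\,\theta_{k'}\,r(\gamma[k',k])\ge\frac1{2M(W)}.
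\]
If $b$ is the root, Lemma~\ref{lem:round}(b) yields $\kappa\le72H(Z)M(W)$. Otherwise $h=0$. Replace $x$ by the walk $x'$ of Lemma~\ref{lem:rare}, which keeps the lasso in $L$. Lemma~\ref{lem:round}(b) then yields $H(Z)\ge2^{J-i}/(144\,Q\,M(W))$.
\end{proof}

Let $K$ be the Metropolis chain for $\mu$. It picks a uniformly random arc of $\Gamma$. If the arc leaves $V_0$, it proposes to switch the current strategy $\sigma$ to that arc, and accepts the result $\sigma'$ with probability $\min\{1,\mu(\sigma')/\mu(\sigma)\}$. Its Dirichlet form is
\[
\mathcal D(\psi)=\sum_\sigma\mu(\sigma)\psi(\sigma)\,((I-K)\psi)(\sigma)
=\frac1{|E|}\sum_{\{\sigma,\sigma'\}}\min\{\mu(\sigma),\mu(\sigma')\}\,(\psi(\sigma)-\psi(\sigma'))^2,
\]
where the last sum is over pairs that differ at exactly one vertex. The outcome of this section is the following inequality.

\begin{Thm}\label{thm:poincare}
Let $L$ be positional, let $0\le J\le N$ and $p\le2^{-J}$, and fix a table of depth $J$. For every target $(T,\kappa)$ and every $\psi:\Sigma\to\mathbb R$,
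\[
\kappa\sum_{X\in T}P(X)\psi(X)^2\le N^{c}\big(\mathcal D(\psi)+\Ex\psi^2\big),
\]
where $c$ is an absolute constant.
\end{Thm}
\begin{proof}
Let $X\in T$ and $Y\in\Sigma$, and let $S_0,\dots,S_q$ be the sequence of $X$ from Proposition~\ref{prop:probes}. Let $Z_t$ equal $Y$ on $S_t$ and $X$ elsewhere, and let $W_t$ equal $X$ on $S_t$ and $Y$ elsewhere. Then $Z_0=X$, $Z_q=Y$, and $P(Z_t)P(W_t)=P(X)P(Y)$. Give the path $Z_0,\dots,Z_q$ the mass $\kappa P(X)P(Y)$.

Fix $Z$, and suppose $Z_t=Z$. Running the probe for $S_t$ on $W_t$ recovers $S_t$, so this probe and $W_t$ determine $(X,Y)$. By \eqref{eq:key} and Lemma~\ref{lem:rare}, the paths through $Z$ have total mass at most
\[
|\mathcal P|\sum_WP(Z)P(W)\cdot144\,Q\,H(Z)M(W)\le N^{O(1)}\mu(Z).
\]
Hence the paths using a pair $\{Z,Z'\}$ have total mass at most $N^{O(1)}\min\{\mu(Z),\mu(Z')\}$, and each uses it $O(n^2)$ times. By the Cauchy--Schwarz inequality,
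\[
\psi(X)^2\le2\psi(Y)^2+2q\sum_{t<q}(\psi(Z_t)-\psi(Z_{t+1}))^2.
\]
Multiply by $\kappa P(X)P(Y)$, sum over $X$ and $Y$, and use $\kappa P[T]\le2$.
\end{proof}

\section{A Randomized Approximation of $P[\loss(\Lambda,s)]$}\label{sec:algo}

Theorem~\ref{thm:poincare} concerns the targets only, and does not say that $K$ mixes rapidly on all of $\Sigma$. We therefore use an estimator that needs no mixing.

Given a table and $\eta\in(0,1)$, a \emph{trial} draws $\sigma$ from $P$ and repeats the following step. With probability $1/(3H(\sigma))$ it aborts. With probability $\eta/3$ it outputs $\sigma$ and stops. With probability $1/3$ it makes one move of $K$. Otherwise it does nothing. The expected number of steps is at most $3/\eta$.

\begin{Lem}\label{lem:trial}
Under the assumptions of Theorem~\ref{thm:poincare}, a trial outputs $\sigma$ with probability $\eta\,\mu(\sigma)(1-\psi(\sigma))$, where $0\le\psi\le1$ and every target satisfies
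\[
\kappa\sum_{X\in T}P(X)\psi(X)\le\sqrt{2N^c\eta\,\mu(\Sigma)}.
\]
\end{Lem}
\begin{proof}
Write the expected number of steps taken at $\sigma$ as $3\mu(\sigma)\varphi(\sigma)$. Then $\varphi\ge0$, and the output probability is $\eta\mu(\sigma)\varphi(\sigma)$. Equating arrivals at $\sigma$ with departures, and using reversibility of $K$, gives
\[
\mu\,\varphi\,(1/H+\eta+1)=P+\mu\,K\varphi,
\quad\text{that is,}\quad
(1/H+\eta)\varphi+(I-K)\varphi=1/H.
\]
At a maximum of $\varphi$ we have $(I-K)\varphi\ge0$, so $\varphi\le1$. The function $\psi=1-\varphi$ satisfies $(1/H+\eta)\psi+(I-K)\psi=\eta$. Multiplying by $\mu\psi$ and summing gives $\Ex\psi^2+\mathcal D(\psi)\le\eta\,\mu(\Sigma)$. Conclude by Theorem~\ref{thm:poincare}, the Cauchy--Schwarz inequality and $\kappa P[T]\le2$.
\end{proof}

Let $0<\varepsilon\le1$. By \eqref{eq:mass}, we can choose $\eta=\varepsilon^2/N^{O(1)}$ so that the bound in Lemma~\ref{lem:trial} is at most $\varepsilon/200$. For $B\subseteq\Sigma$, a trial \emph{scores} $1/(\eta H(\sigma))$ if it outputs some $\sigma\in B$, and $0$ otherwise. Let $\widehat P[B]$ be the average score over independent trials. Its expectation is $\sum_{\sigma\in B}P(\sigma)(1-\psi(\sigma))$.

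The procedure $\mathtt{count}()$ starts from the table of depth $0$, which has only the root and the entries $\bot$. For $J=0,1,\dots,N$ it does the following.
\begin{enumerate}
\item Run polynomially many trials with the current table.
\item If $\hat p=\widehat P[\loss(\Lambda,s)]$ is at least $2^{-J}/20$, return $\hat p$.
\item For each base $b=(x,u,i)$ and each $v$, put $j=J-i$ and choose $a_{b,v,j+1}$:
\begin{itemize}
\item If $\widehat P[T_{b,v}]\le\frac34\,2^{-j}$, take $a_{b,v,j}$.
\item Otherwise, among the values $a=\best_\sigma(x;u,v)$ of the outputs $\sigma\in T_{b,v}$, take a greatest one with $\widehat P[\best(x;u,v)\succeq_xa]>\frac34\,2^{-j}$.
\end{itemize}
\item Add the bases given by the new entries of the root, with their entries $\bot$.
\end{enumerate}
If no stage returns, the answer is $0$.

\begin{Thm}\label{thm:main}
Let $L$ be positional, and suppose the tests ``$x\zeta^\omega\in L$'' and ``$\alpha\preceq_x\alpha'$'' are available as oracles. For $\varepsilon,\rho\in(0,1)$, the procedure $\mathtt{count}()$ approximates $p=P[\loss(\Lambda,s)]$ within relative error $\varepsilon$, with probability at least $1-\rho$. It takes time polynomial in $N$, $1/\varepsilon$ and $\log(1/\rho)$, and calls the tests on words of length $O(n)$. The polynomial does not depend on $L$.

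If $p>0$, one can also sample within total variation distance $\varepsilon$ of $P[\,\cdot\mid\loss(\Lambda,s)]$, in time polynomial in $N$ and $1/\varepsilon$.
\end{Thm}
\begin{proof}
We show inductively that stage $J$ starts with a valid table and with $p\le2^{-J}$. This holds for $J=0$.

The relevant events $B$ are $\loss(\Lambda,s)$, and those subsets of the sets $T_{b,v}$ that are defined by a lower bound on $\best(x;u,v)$. For each $(b,v)$ these form a chain in $\Sigma$, so there are at most $2^N+1$ of them. Let $\kappa$ be the weight of the corresponding target. Since $H\ge\kappa$ on $B$, each score times $\kappa$ lies in $[0,1/\eta]$. By Hoeffding's inequality and a union bound, polynomially many trials bring every $\kappa\widehat P[B]$ within $\varepsilon/200$ of its expectation, except with probability $\rho/(2N+2)$. Assume this happens.

Lemma~\ref{lem:trial} gives $2^J|\hat p-p|\le\varepsilon/100$. If Step~2 returns, then $2^Jp\ge1/25$, so the relative error is at most $\varepsilon/4$.

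Otherwise $2^Jp\le1/16$, and in particular $p\le2^{-J-1}$. By \eqref{eq:base}, the part of $T_{b,v}$ omitted from its target has probability at most $2^{-j}/16$, where $j=J-i$. So all estimates in Step~3 have error at most $(1/16+1/100)2^{-j}<2^{-j}/4$. In both branches of that step, the chosen $a$ has $\widehat P[\best\succ_xa]\le\frac34\,2^{-j}$, and hence $P[\best\succ_xa]\le2^{-j}$. Also $P[\best\succeq_xa]\ge2^{-j-1}$. In the first branch this holds because $a$ is a $j$-quantile, and in the second it follows from the estimate. Thus $a$ is a $(j+1)$-quantile, and the new table is valid. If stage $N$ does not return, then $p<2^{-N}$, which forces $p=0$.

Cutting off overlong trials, and simulating rational probabilities by boundedly many random bits, makes the time bound hold in the worst case. It adds at most $\rho/2$ to the failure probability.

For sampling, take $\rho=\varepsilon/4$ and run further trials with the last table. Accept an output $\sigma\in\loss(\Lambda,s)$ with probability $2^J/H(\sigma)$. A trial then yields $\sigma$ with probability $\eta2^JP(\sigma)(1-\psi(\sigma))$. Since $2^Jp\ge1/25$, it succeeds with probability at least $\eta/50$, and the accepted strategy is within distance $\varepsilon/8$ of the desired law.
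\end{proof}

We now return to MPGs. Let $\pi_\sigma(v)\in\mathbb N\cup\{\infty\}$ be the supremum of $-w(\alpha)$ over the finite walks $\alpha$ of $G_\sigma$ from $v$. This is the least initial credit with which $\sigma$ wins the energy game from $v$. If all values are $0$ and $f$ is finite, the set $\{\sigma\mid\pi_\sigma\le f\}$ is the union of the parts of Comin's decomposition~\cite{Comin15} that lie below $f$.

\begin{Cor}\label{cor:games}
With all numbers in binary, and with no oracle, the probability of each of the following sets under a product distribution has an FPRAS. Each set, when its probability is positive, can be sampled as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item The strategies that secure less than a given rational $\nu$ from $s$, in a mean payoff or discounted game.
\item The strategies that lose from $s$, in a parity game or for a fixed positional $\omega$-regular objective.
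\item The strategies with $\pi_\sigma\not\le f$, for a given $f:V\to\mathbb N\cup\{\infty\}$.
\item The non-optimal positional strategies of an MPG.
\end{enumerate}
\end{Cor}
\begin{proof}
Item~1 and the $\omega$-regular case follow from Example~\ref{ex:tests}; for mean payoff, subtract $\nu$ from all weights. For parity, compress the priorities to at most $2|E|$ and replace priority $k$ by the weight $(-n)^k$. A simple cycle is then negative iff its largest priority is odd.

For item~3, we may assume that $f$ is finite somewhere. Add a start vertex of Player~1, and at every original vertex add an exit of weight $0$ leading to it. Silent arcs get weight $0$. Give the start an arc of weight $f(v)$ to each $v$ with $f(v)<\infty$. A negative cycle is reachable from the start in $G_\sigma$ iff $\pi_\sigma\not\le f$.

For item~4, first compute all values $\val(v)$, which takes deterministic polynomial time~\cite[Theorem~1]{Comin26}. An arc that decreases the value leaves $V_0$, and any strategy using it is non-optimal. Redirect these arcs to a new vertex with a negative loop. Subtract $\val(u)$ from the weight of every other arc leaving $u$, and add a start vertex of Player~1 with an arc to each original vertex. If $\sigma$ uses no redirected arc, values never decrease along $G_\sigma$, so they are constant on its cycles. Such a $\sigma$ is optimal iff no cycle of $G_\sigma$ on the original vertices has become negative. Hence the non-optimal strategies are exactly those losing from the start.
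\end{proof}

Lemma~\ref{lem:proposal} also gives relative approximations for a class of the random arena games of~\cite{Bahmani}.

\begin{Cor}
Let $L$ be positional, with the two tests available. Suppose all out-degrees are at most two, and each vertex is assigned to a player by an independent fair coin before play begins. Then the probability that a given player wins from $s$ has an FPRAS.
\end{Cor}
\begin{proof}
Make every vertex random, with the uniform distribution. In the proposal game, a vertex of out-degree two is in effect owned by Player~1 if $U_v\le1/2$, and by Player~0 otherwise. Apply Lemma~\ref{lem:proposal} and Theorem~\ref{thm:main}. For Player~0, exchange the players; this complements $L$ and reverses $\preceq_x$.
\end{proof}

We finish with two limits on these results.

\begin{Thm}\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, the number of optimal positional strategies of an MPG has no FPRAS, even if $V_1=\emptyset$ and all weights are in $\{-1,0\}$.
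\end{Thm}
\begin{proof}
Take a 3-CNF formula with $t$ variables, and repeat each clause $k=t+4$ times. Let $d$ be the largest number of occurrences of a literal, and let $B=2td$. Create hubs $h_1,\dots,h_t$, with $h_{t+1}=h_1$. For each of the two literals of variable $i$, join $h_i$ to $h_{i+1}$ by a path of arcs of weight $0$ with $d$ inner vertices. One inner vertex represents each occurrence of the literal, and the others are spare. Give every inner vertex $B$ parallel arcs of weight $-1$ as well. From an occurrence they lead to the cyclically next occurrence in its clause, and from a spare vertex they lead to $h_1$.

All values are $0$, so $\sigma$ is optimal iff every cycle of $G_\sigma$ uses only arcs of weight $0$. Such a cycle visits all hubs, so there is exactly one. It selects a truth assignment, and it determines $\sigma$ except at the $td$ inner vertices of the unselected paths.

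If the assignment satisfies the formula, all these vertices may use arcs of weight $-1$. So there are at least $B^{td}$ optimal strategies. If it does not, then $k$ clauses have no selected occurrence, and in each of them some vertex must use its arc of weight $0$. An unsatisfiable formula therefore gives at most
\[
2^t(td)^k(B+1)^{td-k}\le2^{t-k}e^{1/2}B^{td}<B^{td}/8
\]
optimal strategies. An FPRAS would put satisfiability in BPP, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{Rem}\label{rem:half}
Unless $\mathrm{NP}=\mathrm{RP}$, Theorem~\ref{thm:main} fails if only one player is required to be positional. In both examples below $V_1=\emptyset$, and the two tests take polynomial time. We use the fact that a player whose goal is a finite union of co-B\"uchi conditions is positional~\cite{Klarlund}.

First, colour each arc of a digraph by the vertex that it leaves, and let $L$ require every colour to occur infinitely often. Player~0 is positional, and the losing strategies are the Hamiltonian cycles.

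Second, given a graph $F$, take a ring with two parallel arcs coloured $(v,0)$ and $(v,1)$ for each vertex $v$ of $F$. Let $L$ require that eventually all colours agree with the indicator vector of some independent set of $F$. Player~1 is positional, and the losing strategies are the independent sets, whose number has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$~\cite{DFJ}.
\end{Rem}

\section{Conclusion}

Positional determinacy for both players, together with the ability to test lassos and compare histories, suffices to count and sample losing strategies approximately. For MPGs this determines the approximability of both sides of the strategy space. The non-optimal strategies admit an FPRAS, while the optimal ones do not unless $\mathrm{NP}=\mathrm{RP}$.

The degree of our polynomial is large, and we have not tried to reduce it. We leave open whether a solver for one-player games can replace the comparison test, and whether the algorithm can be derandomized.

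\begin{thebibliography}{99}\small
\bibitem{Bahmani} S.~Bahmani, R.~Ibsen-Jensen, S.~Paul, S.~Schewe, F.~Slivovsky, Q.~Tang, D.~Wojtczak, S.~Zhu. The complexity of games with randomised control. arXiv:2601.07775, 2026.
\bibitem{Brim} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, J.-F.~Raskin. Faster algorithms for mean-payoff games. \emph{Formal Methods Syst. Des.} 38 (2011) 97--118.
\bibitem{CL} X.~Chen, K.~Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
\bibitem{CM} V.~Chepoi, M.~Maat. Ample sets in Cartesian products. arXiv:2607.04014, 2026.
\bibitem{Comin15} C.~Comin. Energy structure of optimal positional strategies in mean payoff games. arXiv:1508.02440, 2015.
\bibitem{Comin26} C.~Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026. (Refines an algorithm due to OpenAI.)
\bibitem{DFJ} M.~Dyer, A.~Frieze, M.~Jerrum. On counting independent sets in sparse graphs. \emph{SIAM J. Comput.} 31 (2002) 1527--1541.
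\bibitem{EM} A.~Ehrenfeucht, J.~Mycielski. Positional strategies for mean payoff games. \emph{Int. J. Game Theory} 8 (1979) 109--113.
\bibitem{FFG} W.~Feng, Y.~Fu, H.~Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.
\bibitem{GZ} H.~Gimbert, W.~Zielonka. Games where you can play optimally without any memory. \emph{CONCUR} 2005, 428--442.
\bibitem{GKM} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala, E.~Vigoda. An FPTAS for \#Knapsack and related counting problems. \emph{FOCS} 2011, 817--826.
\bibitem{Harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56 (1960) 13--20.
\bibitem{JSV} M.~Jerrum, A.~Sinclair, E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51 (2004) 671--697.
\bibitem{KKT} D.~Kempe, J.~Kleinberg, \'E.~Tardos. Maximizing the spread of influence through a social network. \emph{KDD} 2003, 137--146.
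\bibitem{Klarlund} N.~Klarlund. Progress measures, immediate determinacy, and a subset construction for tree automata. \emph{Ann. Pure Appl. Logic} 69 (1994) 243--268.
\bibitem{Maat} M.~Maat. Connecting strategy improvement, the simplex algorithm and lopsidedness. arXiv:2509.16075, 2025.
\bibitem{MS} B.~Morris, A.~Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. \emph{SIAM J. Comput.} 34 (2004) 195--226.
\bibitem{Reimer} D.~Reimer. Proof of the van den Berg--Kesten conjecture. \emph{Combin. Probab. Comput.} 9 (2000) 27--32.
\bibitem{Valiant} L.~G.~Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.} 8 (1979) 410--421.
\bibitem{ZP} U.~Zwick, M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theoret. Comput. Sci.} 158 (1996) 343--359.
\end{thebibliography}

\end{document}
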